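\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\Pc{{\cal P}}
\def\Fc{{\cal F}}
\def\e{{\text{\boldmath $e$}}}
\def\Rl{R_{\rm lin}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\la{\lambda}
\def\ep{\varepsilon}

\begin{document}
\title{Minimax Estimation for the Multivariate Hypergeometric Distribution with Nested Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimax estimation of the composition of a finite population under an arbitrary quadratic loss, when $L$ individuals are fully classified and further individuals are classified only at $d$ nested levels of aggregation.
A linear estimator is shown to be minimax up to a relative error of $5L^{-1/(d+2)}$, whatever the population size, the number of categories, the aggregations and the loss.
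For fixed $d\ge1$ the exponent is sharp, and we find the asymptotically exact constant of the worst-case error when the successive sample sizes differ by at least a fixed factor and do not exhaust the population.
For squared error loss and a two-way table aggregated by rows, we determine the minimax risk to second order, uniformly in the size of the table, provided that the aggregated sample size is at least a fixed multiple of $L$.
With two aggregations that are not nested, linear estimators can lose an arbitrarily large factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
When every sampled individual is fully classified, minimax estimation of hypergeometric parameters under quadratic loss is well understood.
Hodges and Lehmann (1950) treated two categories, and Trybula (1958) and Wilczynski (1985) treated several categories and more general quadratic losses.
The minimax estimator is linear in the counts, and its risk does not deteriorate as the number of categories grows.

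Often, however, many individuals are only known to belong to some group of categories.
Hamura (2022b) considered a population of size $K$ with $m$ subgroups of $n$ categories each, from which $L$ individuals are fully classified and $L'$ more are classified by subgroup.
Under the symmetric multinomial prior and squared error loss, he showed that, apart from degenerate cases, the Bayes estimator using both samples dominates the one using only the first if $2L+L'\ge K$, and that this condition is necessary when $m$ divides $K$.
Other pairs of estimators were compared in the multinomial case by Sheena (2019) and Hamura (2022a).
Such comparisons leave open how small the risk can be made with aggregated observations, and by what kind of estimator.

In this paper, we take up these questions in the minimax sense.
We allow any quadratic loss and $d$ nested levels of aggregation, and obtain the following results.
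\begin{itemize}
\item
The ratio of the minimax risk to the linear minimax risk is always at least $1-5L^{-1/(d+2)}$.
For fixed $d\ge1$, when the successive sample sizes differ by at least a fixed factor and are less than $K$, the smallest possible ratio is
\[
1-(1+o(1))(4\al\la_1\cdots\la_d)^{1/(d+2)},
\]
where $\al=1/L-1/K$ and the $\la_r$ are explicit functions of the sample sizes (Theorem \ref{thm:general}).
Thus each level of aggregation changes the exponent.
\item
In the model of Hamura (2022b), with $L'/L$ bounded away from zero, we find the minimax risk to second order, uniformly in $K$, $m$, $n\ge2$ and $L'$ (Theorem \ref{thm:table}).
Stratifying the fully classified sample does not change this expansion.
With many subgroups the second term can be of order $L^{-4/3}$, which linear estimators cannot attain.
For a fixed table there is a sharp threshold, of order $L^{3/2}$ in a large population, beyond which an aggregated sample is as good as a census of the subgroups to second order (Corollary \ref{cor:table}).
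\item
Nesting cannot be dropped. With row and column observations on suitable tables with structural zeros, linear estimators lose a constant factor for equal sample sizes, and an arbitrarily large factor for large aggregated samples (Theorem \ref{thm:crossed}).
\end{itemize}

Several ingredients are classical.
Our linear estimator is a difference estimator for multi-phase sampling (Neyman (1938); Cassel, S\"arndal and Wretman (1976)).
The functional $V(P)$ below is the finite population form of the efficiency bound for monotone missing data (Robins, Rotnitzky and Zhao (1994); see also Zhang, Brown and Cai (2019)).
An efficiency bound at a fixed $P$ does not control the minimax risk when the number of categories grows with $L$, and this is the difficulty here.
We overcome it by placing a Dirichlet tree prior (Dennis (1991)) on a small random tree of categories, drawn in the spirit of Maurey's empirical method (Pisier (1981)), and by constructing a nonlinear estimator that matches the resulting bound.

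For minimax results on a scalar finite population parameter with auxiliary information known for every unit, see Stenger (1989) and Aronow and Lopatto (2026).
Linear estimators are known to be minimax up to constant factors in many other problems (Donoho, Liu and MacGibbon (1990); Juditsky and Nemirovski (2009)), and asymptotically minimax for constrained multinomial probabilities (Braess and Dette (2004)).
For second-order minimax theory, see Levit (1980) and, in finite population experiments, Sudijono, Dobriban and Tchetgen Tchetgen (2026).

\section{The Problem}
\label{sec:problem}
Let $C$ be a finite set of categories.
A population of known size $K$ has an unknown number $K_c$ of individuals in category $c\in C$.
Given a function $z$ from $C$ into a Euclidean space, we estimate
\[
\mu=\frac1K\sum_{c\in C}K_c\,z(c)
\]
under the loss $\|\hat\mu-\mu\|^2$.
Unit coordinate vectors are denoted by $\e_c$.
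The choice $z(c)=Q^{1/2}\e_c$ gives the quadratic loss with any positive semidefinite matrix $Q$ for the proportions $K_c/K$.
Risks for the counts $K_c$ are obtained on multiplying by $K^2$.

Let $\Pc_0,\dots,\Pc_{d+1}$ be partitions of $C$, each refining the preceding one, where $\Pc_0=\{C\}$ and $\Pc_{d+1}$ consists of singletons.
Let
\[
K=N_0\ge N_1\ge\dots\ge N_{d+1}=L\ge1,\qquad L<K.
\]
The individuals are put in uniformly random order, and their categories are denoted by $c_1,\dots,c_K$.
For each $r$, we observe the blocks of $\Pc_r$ containing $c_1,\dots,c_{N_r}$.
The block counts in the successive samples are sufficient.
An estimator is called {\it linear} if it is a constant plus $\sum_u\varphi_u(c_u)$, where $\varphi_u(c_u)$ depends only on what is observed about the $u$-th individual.
This includes all affine functions of the counts.
Let $R$ be the minimax risk over all estimators and let $\Rl$ be the minimax risk over linear estimators.

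For $r=0,\dots,d$, put
\[
\al_r=\frac1{N_{r+1}}-\frac1K,\qquad \eta_r=\frac1{N_{r+1}}-\frac1{N_r},\qquad \al=\al_d,
\]
and put $\la_r=\eta_r/\al_r$ when $\al_r>0$.
For a probability distribution $P$ on $C$, let $z_r=E_P[z|\Pc_r]$ and $v_r(P)=E_P\|z_{r+1}-z_r\|^2$, and define
\begin{align}
V(P)=\sum_{r=0}^d\al_rv_r(P)=\sum_{r=0}^d\eta_rE_P\|z-z_r\|^2,\qquad V=\max_PV(P).\label{V}
\end{align}

We will use two elementary facts.
Write $M_Ng=N^{-1}\sum_{u\le N}g(c_u)$ for a vector-valued function $g$ on $C$. Then
\begin{align}
E\langle M_Ng-M_Kg,\,M_{N'}g'-M_Kg'\rangle=\frac K{K-1}\Big(\frac1{\max\{N,N'\}}-\frac1K\Big){\rm Cov}(g,g'),\label{cov}
\end{align}
where ${\rm Cov}(g,g')=M_K\langle g,g'\rangle-\langle M_Kg,M_Kg'\rangle$.
Also, if $\al'=1/N-1/K\ge0$ and $y\ge0$, then
\begin{align}
\frac1{K^2}\Big\{K-N+\frac{(K-N)^2}{N+y}\Big\}=\frac{\al'}{1+\al'y/(1+y/K)}\ge\frac{\al'}{1+\al'y}.\label{fpc}
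\end{align}

\section{Linear Estimators}
\label{sec:linear}
Let $f_r$ range over the functions from $C$ into the convex hull of $z(C)$ that are constant on the blocks of $\Pc_r$.
Since $E_P\|z-z_r\|^2=\min_{f_r}E_P\|z-f_r\|^2$, the minimax theorem shows that the maximum in (\ref{V}) is attained and that
\begin{align}
V=\min_{f_0,\dots,f_d}\ \max_{c\in C}\ \sum_{r=0}^d\eta_r\|z(c)-f_r(c)\|^2.\label{dual}
\end{align}

\begin{prp}
\label{prp:linear}
\hfill
\begin{itemize}
\item[{\rm(i)}]
If $f_0,\dots,f_d$ solve the convex program (\ref{dual}), then the linear unbiased estimator
\[
\hat\mu=M_Lz+\sum_{r=1}^d(M_{N_r}-M_{N_{r+1}})f_r
\]
has risk at most $KV/(K-1)$.
\item[{\rm(ii)}]
We have $\Rl\ge V/(1+\sqrt\al)^2$.
\end{itemize}
\end{prp}

\noindent
{\bf Proof.} \ \ Since $f_0$ is constant, $\hat\mu-\mu=\sum_{r=0}^d(M_{N_{r+1}}-M_{N_r})(z-f_r)$.
By (\ref{cov}), the summands are orthogonal and the $r$-th has second moment at most $K(K-1)^{-1}\eta_rM_K\|z-f_r\|^2$.
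This proves (i).

For (ii), fix $P$ and put $\be=\al^{-1/2}$.
Draw a distribution from the Dirichlet distribution with parameter $\be P$, and draw $c_1,\dots,c_K$ independently from it.
By exchangeability, this is our model with a prior on $(K_c)$.
The error of a linear estimator is a constant plus $\sum_u\psi_u(c_u)$, where $\psi_u=\varphi_u-z/K$.
Its total variance is
\[
\frac1{1+\be}\Big\{\be\sum_u\|\psi_u\|_P^2+\Big\|\sum_u\psi_u\Big\|_P^2\Big\},
\]
where $\|\cdot\|_P$ is the norm of $L^2(P)$ modulo constants.
Let $\Pi$ be an orthogonal projection in this space, and suppose that $\Pi\varphi_u=0$ for all $u>N$, where $N\ge L$.
With $Y=\sum_{u\le N}\Pi\psi_u$, the contribution of the range of $\Pi$ to the variance is at least
\[
\frac1{1+\be}\Big\{\be\frac{K-N}{K^2}\|\Pi z\|_P^2+\frac\be N\|Y\|_P^2+\Big\|Y-\frac{K-N}K\Pi z\Big\|_P^2\Big\}.
\]
Minimizing over $Y$ and using (\ref{fpc}), we see that this is at least
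\begin{align}
\Big(\frac1N-\frac1K\Big)\frac{\be\|\Pi z\|_P^2}{(1+\be)(1+\al\be)}=\Big(\frac1N-\frac1K\Big)\frac{\|\Pi z\|_P^2}{(1+\sqrt\al)^2}.\label{projection}
\end{align}
Apply this to the mutually orthogonal projections $E_P[\,\cdot\,|\Pc_{r+1}]-E_P[\,\cdot\,|\Pc_r]$ with $N=N_{r+1}$, sum over $r$, and maximize over $P$.
\hfill$\Box$

\section{Bayes Risks}
\label{sec:bayes}
Fix positive integers $k_0,\dots,k_d$ and positive numbers $\be_0,\dots,\be_d$.
Consider a rooted tree in which every node at level $r\le d$ has $k_r$ children, so that level $r$ has $\ell_r=k_0\cdots k_{r-1}$ nodes, with $\ell_0=1$.
Label each node at level $r$ by a block of $\Pc_r$ contained in the label of its parent.
Labels may be repeated.

Give each node $i$ at level $r\le d$ an independent vector of weights
\[
W_i=(W_{i,j})_j\sim{\rm Dir}(\be_r/k_r,\dots,\be_r/k_r),
\]
indexed by its children.
Given the weights, the $K$ individuals descend the tree independently with these transition probabilities, and each receives the category labelling its leaf.
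This defines a prior on $(K_c)$.
Put $\mu_i=z(c)$ for a leaf $i$ labelled $\{c\}$.
For a node $i$ at level $r\le d$, put
\[
\mu_i=\sum_jW_{i,j}\mu_j,\qquad S_i=\frac1{k_r}\sum_j\|\mu_j\|^2-\Big\|\frac1{k_r}\sum_j\mu_j\Big\|^2,
\]
where $j$ runs over the children of $i$.
Let $\bar S_r$ be the average of $E[S_i]$ over level $r$, and let
\[
\chi_r=E\Big[\sum_jW_{i,j}^2\Big]=1-\Big(1-\frac1{k_r}\Big)\frac{\be_r}{1+\be_r}.
\]

\begin{prp}
\label{prp:bayes}
\hfill
\begin{itemize}
\item[{\rm(i)}]
For every labelling,
\[
R\ge\sum_{r=0}^d\frac{\be_r}{1+\be_r}\,\frac{\al_r\bar S_r}{1+\al_r\ell_r\be_r}.
\]
\item[{\rm(ii)}]
For every $P$, with $v_r=v_r(P)$ and $\chi_{d+1}v_{d+1}=0$,
\[
R\ge\sum_{r=0}^d\frac{\al_r(1-\chi_r)(v_r+\chi_{r+1}v_{r+1})}{1+\al_r\ell_r\be_r}.
\]
\item[{\rm(iii)}]
Suppose that $d=1$ and that $E[S_i]$ is the same for all nodes at level $1$.
Then the bound in {\rm(i)} also holds if the $L$ fully classified individuals are selected from the first $N_1$ by any, possibly randomized, rule based on their blocks in $\Pc_1$.
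\end{itemize}
\end{prp}

\noindent
{\bf Proof.} \ \ Let $i$ be at level $r$ and condition on the vectors $\mu_j$ of its children.
The total variance of $\mu_i$ is then $S_i/(1+\be_r)$.
Hence one step from $i$ has mean square
\begin{align}
E\Big[\sum_jW_{i,j}\|\mu_j-\mu_i\|^2\Big|(\mu_j)_j\Big]=\frac{\be_rS_i}{1+\be_r}.\label{step}
\end{align}
After $x$ steps from $i$ have been observed, the posterior mean of $\mu_i$ is the weighted average of $k_r^{-1}\sum_j\mu_j$, with weight $\be_r$, and the $x$ observed values of $\mu_j$, with weight $1$ each.
Its mean squared error is
\begin{align}
\frac1{(\be_r+x)^2}\Big\{\frac{\be_r^2S_i}{1+\be_r}+\frac{x\be_rS_i}{1+\be_r}\Big\}=\frac{\be_rS_i}{(1+\be_r)(\be_r+x)}.\label{node}
\end{align}

Enlarge the data by revealing, for every $r$, the nodes at level $r$ of the first $N_r$ individuals.
This cannot increase the Bayes risk.
The likelihood is now a monomial in the weights, so the vectors $W_i$ are independent a posteriori.
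Let $\Fc_r$ be generated by the enlarged data and the weights of all nodes at levels $r,\dots,d$; thus $\Fc_{d+1}$ is generated by the data alone.
With $T=K\mu=\sum_uz(c_u)$ and $T_r=E[T|\Fc_r]$, we have
\begin{align}
K^2R\ge E\|T-T_{d+1}\|^2=E\|T-T_0\|^2+\sum_{r=0}^dE\|T_r-T_{r+1}\|^2.\label{martingale}
\end{align}

Given the weights, $\mu_i$ is a martingale along the path of each individual, and $T-T_0$ is the sum of its unobserved increments.
There are $K-N_{r+1}$ unobserved steps from level $r$.
Each starts from a uniformly distributed node, independent of the weights at levels $r,\dots,d$.
By (\ref{step}),
\begin{align}
E\|T-T_0\|^2=\sum_{r=0}^d(K-N_{r+1})\frac{\be_r\bar S_r}{1+\be_r}.\label{residual}
\end{align}

For $i$ at level $r$, let $X_i$ be the number of individuals $u\le N_{r+1}$ passing through $i$.
Let $U_i$ be the posterior expected number of individuals $u>N_{r+1}$ passing through $i$.
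Both depend only on the observed nodes at levels at most $r$, and
\[
\sum_iX_i=N_{r+1},\qquad\sum_iU_i=K-N_{r+1}.
\]
The individuals $u>N_{r+1}$ contribute $\sum_iU_i\mu_i$ to $T_r$, and the contribution of the others is $\Fc_{r+1}$-measurable.
Therefore,
\[
T_r-T_{r+1}=\sum_iU_i(\mu_i-E[\mu_i|\Fc_{r+1}]).
\]
The summands are orthogonal by posterior independence.
Condition on the observed nodes at levels at most $r$ and on the weights at levels $r+1,\dots,d$.
Then $W_i$ has its prior distribution and $X_i$ steps from $i$ remain to be observed.
Thus (\ref{node}) gives
\begin{align}
E\|T_r-T_{r+1}\|^2=\frac{\be_r}{1+\be_r}\sum_iE\Big[\frac{U_i^2}{\be_r+X_i}\Big]E[S_i]\ge\frac{\be_r\bar S_r}{1+\be_r}\,\frac{(K-N_{r+1})^2}{N_{r+1}+\ell_r\be_r}.\label{increment}
\end{align}
Here we used the fact that the distribution of $(U_i,X_i)$ does not depend on $i$, followed by the Cauchy--Schwarz inequality.
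Part (i) follows from (\ref{martingale})--(\ref{increment}) and (\ref{fpc}).

In (iii), the selection is independent of the weights at level $1$ and of the second steps, given the first steps.
Define $X_i$ and $U_i$ at level $1$ using the selected and the unselected individuals.
Their sums are still $L$ and $K-L$.
Symmetry between nodes was used in (\ref{residual}) and (\ref{increment}) only to replace $E[S_i]$ by $\bar S_r$, and these are now equal.
So the same proof applies.

For (ii), choose the labels at random.
Given that a node has label $A$, let the labels of its children be independent blocks drawn according to $P(\cdot|A)$.
By backward induction, a node $i$ at level $r$ with label $A_i$ satisfies $E[\mu_i|A_i]=z_r(A_i)$.
Put $w_r=E\|\mu_i-z_r(A_i)\|^2$, so that $w_{d+1}=0$.
Given $A_i$, the vectors $\mu_j-z_r(A_i)$ of the children are independent, identically distributed and centered.
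They are independent of $W_i$, and their unconditional second moment is $v_r+w_{r+1}$.
Hence, averaging also over the labels,
\[
E[S_i]=(1-1/k_r)(v_r+w_{r+1}),\qquad w_r=\chi_r(v_r+w_{r+1})\ge\chi_rv_r.
\]
Averaging (i) over the labels gives (ii).
\hfill$\Box$

\section{Nonlinear Estimators}
\label{sec:nonlinear}
Our improvements on linear estimators come from one estimator for a single block.
In this section $a>0$ is fixed, $L$ and $N$ are any positive integers with $(1+a)L\le N\le K$, and
\[
\al=\frac1L-\frac1K,\qquad\ga=\frac1N-\frac1K,\qquad\eta=\al-\ga.
\]
Let $A\subset C$.
Let $\theta$, $t$ and $x$ be the proportions of individuals belonging to $A$ in the population, among the first $N$, and among the first $L$, respectively.
Let $g$ be a vector-valued function which vanishes outside $A$ and has constant squared norm $s$ on $A$.
We estimate $\nu=M_Kg$ by
\begin{align}
\hat\nu=H\,M_Lg,\qquad H=\{1-\kappa\ep(t)\}\min\Big\{2,\frac{t+\tau}{x+\tau}\Big\},\qquad\ep(t)=\Big(\ga+\frac\eta{t+\tau}\Big)^{1/2},\label{estimator}
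\end{align}
where $\kappa\in(0,1)$ and $\tau>0$.
The ratio in $H$ is a regularized post-stratification weight.
The other factor shrinks more strongly when the block appears to be small.

\begin{prp}
\label{prp:nonlinear}
Let $0<\delta<\min\{\kappa,1-\kappa^2\}$.
There is a constant $B=B(a,\kappa,\delta)\ge3$ such that, if $B/L\le\tau\le1$, then for every population
\[
E\|\hat\nu-\nu\|^2\le s\al\theta\{1-(2\kappa-\delta)\ep(\theta)\}-(1-\kappa^2-\delta)\frac{\eta\|\nu\|^2}{\theta+\tau}.
\]
\end{prp}

\noindent
{\bf Proof.} \ \ We may assume that $\theta>0$. Put
\[
\sigma=\theta+\tau,\quad w=\theta/\sigma,\quad\omega=(L\sigma)^{-1/2},\quad\ep=\ep(\theta),\quad h=1-\kappa\ep,
\]
and put $\xi=x-\theta$, $\zeta=t-\theta$ and $\Delta=|\xi|+|\zeta|$.
Implied constants depend only on $a$, $\kappa$ and $\delta$.
Both $\eta$ and $\al$ are of exact order $1/L$, and $\sigma\le2$.
Hence $\ep$ is of exact order $\omega\le B^{-1/2}$, and $K/(K-1)=1+O(\omega^2)$.
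Also $\ep(t)^2\le3/B$, so $0\le H\le2$.
We have
\begin{align}
H=h\Big(1+\frac{\zeta-\xi}\sigma\Big)+O\Big(\frac{\omega\Delta}\sigma+\frac{\Delta^2}{\sigma^2}\Big),\qquad H=h+O\Big(\frac\Delta\sigma\Big).\label{taylor}
\end{align}
For $\Delta\le\sigma/4$, this follows from Taylor's formula and $|\ep'(t)|\le\ep(t)/\{2(t+\tau)\}$.
For $\Delta>\sigma/4$, it follows from the boundedness of $H$.
By Theorem 4 of Hoeffding (1963), the expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable.
Thus
\begin{align}
E[\Delta^2]=O(\theta/L),\qquad E[\Delta^4]=O(\theta^2/L^2+\theta/L^3).\label{moments}
\end{align}

Let $K_A=K\theta$ and $X=Lx$.
Given $x$ and $t$, the members of $A$ among the first $L$ individuals form a simple random sample of size $X$ from its $K_A$ members.
Therefore,
\begin{align}
E\|\hat\nu-\nu\|^2=(s-\|\nu/\theta\|^2)I_1+\|\nu/\theta\|^2I_2,\label{split}
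\end{align}
where $\|\nu/\theta\|^2\le s$ and
\[
I_1=\frac{E[H^2X(K_A-X)]}{(K_A-1)L^2},\qquad I_2=E[(Hx-\theta)^2],
\]
with $I_1=0$ if $K_A=1$.

Suppose that $K_A\ge2$.
The product $X(K_A-X)$ counts the ordered pairs of members of $A$ of which the first is among the first $L$ individuals and the second is not.
Let $E^*$ denote expectation conditional on this event for one fixed pair.
The event has probability $L(K-L)/\{K(K-1)\}$, so $I_1=K(K-1)^{-1}\al\theta E^*[H^2]$.
The conditioned ordering can be obtained from a uniform ordering by two transpositions, which move the two individuals to uniformly chosen permitted positions.
These change $x$ and $t$ by at most $2/L$ each.
Consequently $E^*[\zeta-\xi]=O(1/L)=O(\sigma\omega^2)$ and $E^*[\Delta^2]=O(\sigma^2\omega^2)$.
Writing $H^2=h^2+2h(H-h)+(H-h)^2$ and using (\ref{taylor}), we obtain
\begin{align}
I_1\le\al\theta\{h^2+O(\omega^2)\},\label{I1}
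\end{align}
which also holds when $K_A=1$.

Next, (\ref{taylor}) gives $Hx-\theta=J+J'$, where
\[
J=-\kappa\ep\theta+h\{\zeta+(1-w)(\xi-\zeta)\},\qquad J'=O(w\omega\Delta+\Delta^2/\sigma).
\]
By (\ref{moments}), $E[J'^2]=O((w\omega^2+\omega^4)\theta/L)$.
By (\ref{cov}), the centered variables $\zeta$ and $\xi-\zeta$ are uncorrelated, and
\begin{align*}
E[J^2]&=\kappa^2\ep^2\theta^2+\frac K{K-1}h^2\theta(1-\theta)\{\ga+(1-w)^2\eta\}\\
&\le\theta\{h^2\al-(h^2-\kappa^2)(\ga\theta+\eta w)+O(\al\omega^2)\},
\end{align*}
where we used $\ep^2\theta=\ga\theta+\eta w$.
In particular $E[J^2]=O(\theta/L)$, and so
\[
I_2-E[J^2]=O\big((\omega\sqrt w+\omega^2)\theta/L\big)\le(\delta/2)\eta w\theta+O(\al\theta\omega^2).
\]
If $B$ is large, then $h^2\ge1-\delta/2>\kappa^2$, and we conclude that
\begin{align}
I_2\le\al\theta\{h^2+O(\omega^2)\}-(1-\kappa^2-\delta)\eta w\theta.\label{I2}
\end{align}
Finally, $h^2+O(\omega^2)=1-2\kappa\ep+O(\ep B^{-1/2})\le1-(2\kappa-\delta)\ep$ for large $B$.
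Substituting (\ref{I1}) and (\ref{I2}) into (\ref{split}) gives the result.
\hfill$\Box$

\section{Minimaxity under General Quadratic Loss}
\label{sec:general}
We return to the setting of Section \ref{sec:problem}.

\begin{thm}
\label{thm:general}
\hfill
\begin{itemize}
\item[{\rm(i)}]
For all $C$, $z$, nested partitions and sample sizes,
\[
\big(1-4\al^{1/(d+2)}\big)V\le R\le\Rl\le\frac K{K-1}V.
\]
\item[{\rm(ii)}]
Fix $d\ge1$ and $a>0$.
Suppose that $N_1<K$ and that $N_r\ge(1+a)N_{r+1}$ for $r=1,\dots,d$.
Put $\rho=(4\al\la_1\cdots\la_d)^{1/(d+2)}$.
Then, as $L\to\infty$, uniformly in $K,N_1,\dots,N_d$,
\[
\sup\Big(1-\frac RV\Big)=(1+o(1))\rho,\qquad\sup\Big(1-\frac R{\Rl}\Big)=(1+o(1))\rho,
\]
where the suprema are over all finite $C$, all nested partitions and all $z$ with $V>0$.
\end{itemize}
\end{thm}

By (i), $R$ is at least $1-5L^{-1/(d+2)}$ times the maximum risk of the estimator in Proposition \ref{prp:linear}.
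In (ii), we have $a/(1+a)\le\la_r\le1$ and $a/(1+a)\le L\al\le1$, so $\rho$ is of exact order $L^{-1/(d+2)}$.
The suprema are approached by a weighted sum of squared errors over all the levels of a hierarchical table whose size grows with $L$.

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:general}.} \ \ The upper bound in (i) is Proposition \ref{prp:linear}.
For the lower bound, apply Proposition \ref{prp:bayes} (ii) to a maximizer $P$ of (\ref{V}), with $k_r=k=\lfloor\al^{-1/(d+2)}\rfloor\ge1$ and $\be_r=(\al\ell_r)^{-1/2}$.
Dropping the terms $\chi_{r+1}v_{r+1}$, we obtain
\[
R\ge\sum_{r=0}^d\frac{(1-1/k)\al_rv_r}{(1+\sqrt{\al\ell_r})^2}\ge\Big(1-\frac1k-2\sqrt{\al k^d}\Big)V.
\]
Since $1/k\le2\al^{1/(d+2)}$ and $\sqrt{\al k^d}\le\al^{1/(d+2)}$, part (i) follows.

By Proposition \ref{prp:linear}, $\Rl/V=1+O(L^{-1/2})=1+o(\rho)$ uniformly.
It therefore suffices to prove the first assertion of (ii).
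Note that $\la_0=1$.
In Proposition \ref{prp:bayes} (ii), take
\[
k_r=\lceil\la_r/\rho\rceil,\quad\be_r=\rho^{-3/2}\quad(r<d),\qquad k_d=L,\quad\be_d=2\la_d/\rho,
\]
and write $b_r=\al_r\ell_r\be_r$.
For $r<d$, we have $\la_r\chi_r\sim\rho$ and $b_r=O(\rho^{3/2})$.
For $r=d$, we have $\la_d\chi_d\sim\rho/2$ and $b_d\sim2\al\la_1\cdots\la_d\rho^{-d-1}=\rho/2$.
With $\al_{-1}=0$, the coefficient of each $v_r$ in the lower bound is thus at least
\[
\al_r(1-\chi_r-b_r)+\al_{r-1}\chi_r(1-O(\rho))=\al_r\{1-\la_r\chi_r-b_r-O(\rho^2)\}=\al_r\{1-(1+o(1))\rho\}.
\]
Hence $1-R/V\le(1+o(1))\rho$ uniformly over all models.

For the reverse inequality, let $C=\{1,\dots,L\}^{d+1}$, and let $\Pc_r$ classify by the first $r$ coordinates.
Write $A_r(c)$ for the block of $\Pc_r$ containing $c$.
Put $y_r=1/(d+2)$ for $r<d$ and $y_d=2/(d+2)$, and define
\[
z(c)=\sum_{r=0}^d(y_r/\al_r)^{1/2}\e_{A_{r+1}(c)},
\]
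where the vectors $\e_A$ are orthonormal.
Under the uniform distribution, $E_P\|z-z_r\|^2\ge(1-1/L)\sum_{j\ge r}y_j/\al_j$.
Since $\sum_ry_r=1$, it follows that $V\ge1-1/L$.

The loss is the sum over $r$ of $y_r/\al_r$ times the squared error for the proportions of the blocks of $\Pc_{r+1}$.
For $r=0$, use the sample proportions among the first $N_1$ individuals, whose risk is given by (\ref{cov}).
For $1\le r\le d$ and each $A\in\Pc_r$, use (\ref{estimator}) with the sample sizes $N_{r+1}$ and $N_r$ and with $g(c)=\e_{A_{r+1}(c)}$ on $A$.
Take $\tau=(\log L)/L$ at all levels.
Fix $q\in(0,1)$, and choose $\kappa$ and $\delta$ so that $1-\kappa^2-\delta\ge q$ when $r<d$ and $2\kappa-\delta\ge2q$ when $r=d$.
Let $\theta_r=\theta_r(c)$ be the population proportion of $A_r(c)$.
By Proposition \ref{prp:nonlinear}, for large $L$ the total risk is at most
\[
1+O(1/K)-q\sum_c\frac{K_c}KG(c),\qquad G(c)=\sum_{r<d}y_r\la_r\frac{\theta_{r+1}}{\theta_r+\tau}+2y_d\Big(\frac{\eta_d}{\theta_d+\tau}\Big)^{1/2}.
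\]
If $\theta_d\le\tau\log L$, the last term of $G(c)$ is at least a constant multiple of $1/\log L$, which eventually exceeds $\rho$.
Otherwise $\theta_r+\tau\le(1+1/\log L)\theta_r$ for all $r\le d$.
In that case, since $\theta_0=1$ and $\eta_d=\al\la_d$, the arithmetic--geometric mean inequality for $d+2$ terms gives
\[
G(c)\ge\frac{1-o(1)}{d+2}\Big\{\sum_{r<d}\la_r\frac{\theta_{r+1}}{\theta_r}+2\sqrt{\frac{\eta_d}{\theta_d}}+2\sqrt{\frac{\eta_d}{\theta_d}}\Big\}\ge(1-o(1))\rho.
\]
Thus $1-R/V\ge(q-o(1))\rho$ in this model.
Letting $q\to1$ finishes the proof.
\hfill$\Box$

\section{Minimaxity under Squared Error Loss}
\label{sec:table}
We now consider the model of Hamura (2022b).
Here $d=1$, $C=\{1,\dots,m\}\times\{1,\dots,n\}$, the partition $\Pc_1$ consists of the $m$ rows (subgroups), $z(c)=\e_c$, and $N_1=N=L+L'$.
Define $\al$, $\ga$ and $\eta$ as in Section \ref{sec:nonlinear}, and put $s=1-1/n$.
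The uniform distribution maximizes both $E_P\|z-z_0\|^2$ and $E_P\|z-z_1\|^2$, so that
\[
V=s\al+\Big(1-\frac1m\Big)\frac\ga n.
\]
For $k=1,\dots,m$, let
\[
D_k=\frac\ga n\Big(\frac1k-\frac1m\Big)+\frac{2\ga^{3/2}}n\Big(1-\frac1k\Big)+2s\al\sqrt{\eta k+\ga}.
\]

\begin{thm}
\label{thm:table}
Fix $a>0$.
As $L\to\infty$, uniformly in $K$, $m\ge1$, $n\ge2$ and $aL\le L'\le K-L$,
\[
R=V-(1+o(1))\min_{1\le k\le m}D_k.
\]
The same expansion holds if the maximum risk is also minimized over all rules which first observe the subgroups of the $N$ individuals and then, on that basis, select $L$ of them for full classification.
\end{thm}

The integer $k$ is the number of subgroups on which the prior in the proof is supported.
Spreading the population over more subgroups makes the subgroup totals harder to estimate, but it makes shrinkage within subgroups more effective.
The minimum balances these two effects.

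\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:table}.} \ \ Write $D=\min_kD_k$, and note that $D\ge\al^{3/2}$.

For the lower bound, label the nodes at level $1$ by $k$ distinct subgroups, and label the $n$ children of each by its $n$ categories.
Take $\be_1=\be$ and $\be_0=\ga^{-1/2}$; if $\ga=0$, then $\be_0$ is immaterial.
At level $1$, we have $S_i=s$, and the vectors $\mu_i$ are orthogonal with $E\|\mu_i\|^2=1/n+s/(1+\be)$.
Proposition \ref{prp:bayes} (i) gives
\[
R\ge\Big(1-\frac1k\Big)\Big(\frac1n+\frac s{1+\be}\Big)\ga(1-2\sqrt\ga)+s\al\Big(1-\frac1{1+\be}-\al k\be\Big).
\]
Hence
\[
V-R\le\frac\ga n\Big(\frac1k-\frac1m\Big)+\frac{2\ga^{3/2}}n\Big(1-\frac1k\Big)+s\Big(\frac{\eta+\ga/k+2\ga^{3/2}}\be+\al^2k\be\Big).
\]
Minimizing over $\be$ and $k$ and using $\ga^{3/2}/\eta=O(L^{-1/2})$, we obtain $V-R\le(1+o(1))D$.
By Proposition \ref{prp:bayes} (iii), this bound holds for every selection rule.
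It remains to attain it without stratification.

Let $\theta_i$ and $t_i$ be the proportions of subgroup $i$ in the population and among the first $N$ individuals.
Write the cell proportions as $\theta_i/n+\nu_{i,j}$, where $\sum_j\nu_{i,j}=0$.
Estimate $\theta_i$ by $(1-b)t_i+b/m$, with $b\in[0,1]$ to be chosen.
Estimate $(\nu_{i,j})_j$ by (\ref{estimator}), with $g(i,j)=\e_j-(1,\dots,1)/n$ on subgroup $i$ and $\tau=(\log L)/L$.
Fix $q\in(0,1)$ and take $2\kappa-\delta\ge2q$.
The two components of the error are orthogonal.
By (\ref{cov}) and Proposition \ref{prp:nonlinear}, the risk is at most $V-G(\theta)+O(L^{-2})$, where
\[
G(\theta)=\frac{(2b-b^2)\ga}n\Big(1-\frac1m\Big)+\frac{(1-b)^2\ga-b^2}n\Big(\sum_i\theta_i^2-\frac1m\Big)+2qs\al\sum_i\theta_i\ep(\theta_i).
\]

We claim that all positive coordinates of a minimizer of $G$ on the simplex are equal.
The identity $\sqrt y=\pi^{-1}\int_0^\infty y(y+w)^{-1}w^{-1/2}dw$ gives
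\[
t\ep(t)=\sqrt\ga\,t+\frac1\pi\int_0^\infty\frac{\eta\sqrt w}{(\ga+w)^2}\,\frac t{t+\tau+\eta/(\ga+w)}\,dw.
\]
The fourth derivative of $t/(t+y)$ with respect to $t$ is $-24y/(t+y)^5$.
Thus $G(\theta)$ is a constant plus $\sum_iF(\theta_i)$, where $F''$ is strictly concave.
If a minimizer had coordinates $0<\theta_1<\theta_2$, then $F'(\theta_1)=F'(\theta_2)$ and $F''(\theta_1)+F''(\theta_2)\ge0$.
This is impossible, because it would give
\[
0=\int_{\theta_1}^{\theta_2}F''(t)dt>\frac{\theta_2-\theta_1}2\{F''(\theta_1)+F''(\theta_2)\}\ge0.
\]
So it suffices to bound $G_k$, the value of $G$ at a uniform distribution on $k$ subgroups.

Take any sequence of parameters with $L\to\infty$.
After passing to a subsequence, one of the following two cases holds.

First, suppose that $\ga^{3/2}/n=o(D)$, and take $b=0$.
For $k\le\sqrt L$, we have $\ep(1/k)=(1+o(1))\sqrt{\eta k+\ga}$ uniformly, so that
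\[
G_k\ge(q-o(1))(D_k-2\ga^{3/2}/n)\ge(q-o(1))D.
\]
For $\sqrt L<k\le m$, the value $G_k$ is at least a constant multiple of $L^{-5/4}$, whereas $D\le D_{\lceil L^{1/3}\rceil}=O(L^{-4/3})$.

Second, suppose that $D=O(\ga^{3/2}/n)$.
Since $D\ge\al^{3/2}$ and $\ga\le1/L$, it follows that $\ga/n$ is of exact order $1/L$ and that $D=O(L^{-3/2})$.
A minimizer $k$ of $D_k$ is then bounded and satisfies $1/k-1/m=O(L^{-1/2})$, so $m$ is bounded.
Take $b=q\sqrt\ga$.
For $k<m$, the second term of $G_k$ is at least a positive constant multiple of $1/L$, which eventually exceeds $D$.
For $k=m$, we have $G_m=(q+o(1))D_m$.

In both cases $V-R\ge(q-o(1))D$, since $L^{-2}=o(D)$.
As the sequence and $q$ were arbitrary, the theorem follows.
\hfill$\Box$

\begin{cor}
\label{cor:table}
Fix $n\ge2$ and $a\in(0,1)$, and let $L\to\infty$ with $L'\ge aL$.
\begin{itemize}
\item[{\rm(i)}]
If $N\le(1-a)K$, $N=o(L^{3/2})$ and $mN^{2/3}/L\to\infty$, then
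\[
V-R\sim\Rl-R\sim3\big(s^2\al^2\eta\ga/n\big)^{1/3},
\]
which is of exact order $L^{-1}N^{-1/3}$.
\item[{\rm(ii)}]
If $m\ge2$ is fixed and $\ga/\{(n-1)\al^{3/2}\}\to x\in[0,\infty)$, then
\[
R=s\al-s\al^{3/2}\min_{1\le k\le m}\Big\{2\sqrt k-x\Big(1-\frac1k\Big)\Big\}+o(L^{-3/2}).
\]
This agrees up to $o(L^{-3/2})$ with the minimax risk for $L'=K-L$, where all subgroup totals are known, if and only if $x\le4(\sqrt2-1)$.
\end{itemize}
\end{cor}

When $N/K\to0$, the threshold in (ii) is $N\sim L^{3/2}/\{4(\sqrt2-1)(n-1)\}$.

\bigskip

\noindent
{\bf Proof of Corollary \ref{cor:table}.} \ \ The minimum of $\ga/(nk)+2s\al\sqrt{\eta k}$ over real $k>0$ is $3(s^2\al^2\eta\ga/n)^{1/3}$.
It is attained at $k_*=\{\ga/(ns\al\sqrt\eta)\}^{2/3}$.
In (i), $k_*$ is of exact order $L/N^{2/3}$, so $k_*\to\infty$ and $k_*=o(m)$, and the minimum is of exact order $L^{-3/2}\sqrt{k_*}$.
The remaining terms of $D_k$, the rounding of $k_*$, and the difference $\Rl-V=O(L^{-3/2})$ are all of smaller order.

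In (ii), we have $\ga=o(\al)$ and $\eta\sim\al$, which gives the expansion.
The case $L'=K-L$ has $x=0$, for which the minimum is $2$.
The minimum equals $2$ if and only if $x\le2k/(\sqrt k+1)$ for $k=2,\dots,m$, and the right-hand side is smallest at $k=2$.
\hfill$\Box$

\section{Non-Nested Aggregation}
\label{sec:crossed}
Let $C$ be a set of cells in a two-way table, the other cells being structural zeros, and let $z(c)=\e_c$.
Suppose that $L$ individuals are fully classified, the next $L'$ are classified by row only, and the next $L'$ by column only, where $K\ge L+2L'$.
Define $R$ and $\Rl$ as before.

\begin{thm}
\label{thm:crossed}
\hfill
\begin{itemize}
\item[{\rm(i)}]
There is an absolute constant $c_0>0$ such that, for every sufficiently large $L$, some table satisfies $R\le(1-c_0)\Rl$ for all $L'\ge L$ and $K\ge L+2L'$.
\item[{\rm(ii)}]
For every $L\ge1$ and $q>0$, there are a table and an $L'$ such that $R\le q\Rl$ for all $K\ge L+2L'$.
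\end{itemize}
\end{thm}

\noindent
{\bf Proof.} \ \ Regard $C$ as the edge set of a bipartite graph on the rows and columns.
Regular graphs of any degree $h\ge3$ and arbitrarily large girth exist (Erd\H os and Sachs (1963)), and their bipartite double covers have the same properties.
Take an $h$-regular bipartite graph of girth $\ell$.
Let $P$ be uniform on $C$, and let $\Pi$ project onto the orthogonal complement of the sums of a row function and a column function.
There are $2|C|/h$ vertices, so $\|\Pi z\|_P^2={\rm rank}(\Pi)/|C|\ge1-2/h$.
Every linear estimator has $\Pi\varphi_u=0$ for $u>L$.
Hence (\ref{projection}) gives
\begin{align}
\Rl\ge(1-2/h)\al/(1+\sqrt\al)^2.\label{crossedlinear}
\end{align}

For (i), take $\ell>2L$.
Apply (\ref{estimator}) to each row, with $g(c)=\e_c$ on that row, $N=L+L'$, $a=1$, $\kappa=1/2$, $\delta=1/4$ and $\tau=B/L$.
Do the same for the columns using the other aggregated sample, and average the two estimated tables.
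Put $p_c=K_c/K$.
Let $\theta_v$ be the marginal proportion at vertex $v$, and let $\theta_c^-$ be the smaller of the two marginal proportions at edge $c$.
By convexity and Proposition \ref{prp:nonlinear}, the risk is at most
\[
\al-\frac{3\al}8\sum_v\theta_v\ep(\theta_v)-\frac\eta4\sum_c\frac{p_c^2}{\theta_c^-+\tau},
\]
where $\eta\ge1/(2L)\ge\al/2$.
There are at most $2/\tau\le2L$ vertices with $\theta_v\ge\tau$, so they induce a forest.
Let $y$ be the sum of $p_c$ over its edges.
The other vertices satisfy $\ep(\theta_v)\ge1/(2\sqrt B)$, and their proportions sum to at least $1-y$.
Root the forest and assign to each edge its endpoint farther from the root.
This assignment is injective, so the sum of $\theta_c^-+\tau$ over the forest is at most $2\sum_v\theta_v=4$.
By the Cauchy--Schwarz inequality, the risk is at most
\[
\al\Big\{1-\frac{3(1-y)}{16\sqrt B}-\frac{y^2}{32}\Big\}\le(1-2c_0)\al
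\]
for an absolute constant $c_0>0$.
Taking $h$ and $L$ large in (\ref{crossedlinear}) proves (i).

For (ii), take $h=4$ and $L'\ge L$, so that $\Rl\ge1/(16L)$.
If two probability vectors $p$ and $p'$ on $C$ have the same margins, then $p-p'$ is a circulation when the edges are directed from rows to columns.
A circulation is a sum of flows around cycles, each agreeing with it in sign on every edge of the cycle.
Hence $\ell\|p-p'\|_\infty\le\|p-p'\|_1\le2$, and so $\|p-p'\|^2\le4/\ell$.
By compactness, there is $\delta'>0$ such that $\|p-p'\|^2\le5/\ell$ whenever the vectors of margins are within Euclidean distance $\delta'$.
The margins observed in the two aggregated samples have total mean squared error at most $2/L'$.
Estimate $p$ by a probability vector whose margins are closest to them.
By Chebyshev's inequality, its risk is at most $5/\ell+16/(\delta'^2L')$.
This is less than $q/(16L)$ if first $\ell$ and then $L'$ are chosen large.
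\hfill$\Box$

\section{Discussion}
\label{sec:discussion}
For a fixed number of nested aggregations, the convex program (\ref{dual}) gives the minimax risk and a minimax estimator to first order, uniformly over all quadratic losses and all numbers of categories.
Theorem \ref{thm:general} measures the largest gain that nonlinear estimators can add, and Theorem \ref{thm:crossed} shows that this gain can be of first order without nesting.

We have not obtained an exactly minimax estimator for finite samples.
The second-order results exclude the case $L'=o(L)$, and the bound in Theorem \ref{thm:general} (i) does not give asymptotic minimaxity once $d$ is of order $\log L$.
The selection rules in Theorem \ref{thm:table} may use the subgroups, but not the categories of individuals already classified.
These cases remain open, as does a first-order formula for the minimax risk under non-nested aggregation that is uniform in the table.

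\end{document}
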